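# Recourse Models with Variable Prices: Lipschitz Stability of Optimal Solutions in the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under growth conditions, solutions of recourse models are known to be Hölder continuous with exponent 1/2 in the $L_1$–Wasserstein distance of the underlying distributions, and this exponent is sharp. We show that the exponent becomes 1, with no density or growth condition, once the error is integrated over a cube of linear cost vectors. This is proved for two classes. The first consists of convex semialgebraic two-stage programs with compact feasible set and recourse costs that are Lipschitz in the decision; here we use the transport distance induced by these costs. The second consists of multistage linear or convex quadratic programs with bounded decisions, random right-hand sides and relatively complete recourse; here the whole optimal policy is estimated by the nested distance. For simple recourse we obtain an explicit constant and convergence rates for kernel estimates. Examples show that the integration cannot be omitted and that convexity alone is not sufficient.

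## 1 Introduction

The distribution in a stochastic program is usually replaced by an estimate or a discrete approximation, and one wants to know how much the optimal decision changes. Gröwe and Römisch [9] studied this question for a power dispatch model with simple recourse. They found that optimal values are Lipschitz in the $L_1$–distance of the marginal distribution functions, whereas solution sets may jump. If the marginal densities are bounded away from zero near the optimum, solution sets are Hölder continuous with the sharp exponent 1/2.

This gap between values and solutions has persisted. Optimal values are Lipschitz in transport distances for two stages ([13], [16]) and in their adapted versions for several stages ([10], [12]). Scenario reduction rests on such estimates [7]. For solutions, the corresponding estimates need growth conditions and lose at least a square root ([5], [13], [16]). Lipschitz estimates are known for $\varepsilon$–optimal sets, with constants of order $1/\varepsilon$ [18], and under growth conditions for distances of Kolmogorov type ([17], [20]).

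We add a deterministic linear cost $c^Tx$ to the objective and integrate the error over a cube of *prices* $c$. Such perturbations are a standard way to obtain generic regularity [3]. The solution is the gradient of the optimal value with respect to $c$, so an inequality of Chazal, Cohen-Steiner and Mérigot [4] for gradients of convex functions bounds the integrated error. It again gives the exponent 1/2. We prove the exponent 1 in two settings:

(1) two-stage programs with compact feasible set and convex semialgebraic (more generally, definable) costs, where the recourse cost is Lipschitz in the decision and all second-stage data may be random (Theorem 3.2), and

(2) multistage linear or convex quadratic programs with bounded decisions, random right-hand sides and relatively complete recourse, for the entire optimal policy (Theorem 4.2, Corollary 4.3).

Apart from integrability, and the recourse condition in (2), nothing is required of the distributions. In particular, the constants do not depend on the number of scenarios. In (2) only one price vector per stage is varied, although the policy may be infinite-dimensional. We know of no earlier Lipschitz estimate for exact solutions in transport distances for either class. The constants in (1) and (2) are not explicit, and those produced by the proofs grow rapidly with the dimensions.

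Section 2 describes the models. Section 3 treats two stages, including integer first-stage variables and an explicit estimate for the model of [9]. Section 4 treats several stages. Section 5 derives rates for kernel estimates and other approximations.

## 2 Recourse models with variable prices

We write $|\cdot|$ for the Euclidean norm and the associated matrix norm. Cubes are compact and parallel to the axes. The two-stage model is

$$\min\Big\{g(x)+c^Tx+\int_\Xi f(x,\xi)\,\mu(d\xi) : x\in C\Big\},\tag{2.1}$$

where $C\subset\mathbb R^m$ and $\Xi\subset\mathbb R^s$. We assume:

(A1) $C$ is nonempty, compact and convex, and $g$ is convex and continuous on $C$. Each $f(\cdot,\xi)$ is convex and Lipschitz on $C$. Its least Lipschitz constant for $\|\cdot\|_1$ is denoted by $L(\xi)$.

(A2) The functions $g:C\to\mathbb R$ and $f:C\times\Xi\to\mathbb R$ are definable in one o-minimal structure on the real field.

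The reader may take "definable" to mean semialgebraic. We use three facts from [6]:

- Definability is preserved by first-order constructions such as sums, infima and unique minimizers.
- A definable function on $\mathbb R^m$ is $C^2$ outside a closed null set.
- In a definable family of sets, the number of connected components is bounded.

Let $\mathcal M$ be the set of Borel probability measures on $\Xi$ for which $L(\xi)$ and $\max_C|f(\cdot,\xi)|$ are integrable, and put $L(\mu):=\int L\,d\mu$. Denote the optimal value of (2.1) by $\varphi(c,\mu)$. Every solution is a supergradient of the concave function $\varphi(\cdot,\mu)$. Hence there is a unique solution $x(c,\mu)$ for almost every $c$. We define

$$\rho(\xi,\xi'):=\max_{x\in C}|f(x,\xi)-f(x,\xi')|,\qquad d_f(\mu,\nu):=\inf_\pi\int\rho\,d\pi,$$

where $\pi$ runs through the couplings of $\mu$ and $\nu$. Clearly $|\varphi(c,\mu)-\varphi(c,\nu)|\le d_f(\mu,\nu)$.

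The conditions on $f$ hold for linear recourse,

$$f(x,\xi)=\min\{q^Ty: Wy=z-Ax,\ y\ge0\},\qquad \xi=(q,W,z,A),$$

if $\Xi$ is the set of data for which this value is finite on $C$. They also hold for second-order cone and semidefinite recourse that is finite near $C$. For complete linear recourse with fixed $q$ and $W$, the distance $d_f$ is at most a constant times the Wasserstein distance $W_1$.

For simple recourse it will suffice to vary the prices of the tenders $a_r^Tx$:

$$\min\Big\{g(x)+\sum_{r=1}^s\big[\tau_r a_r^Tx+Q_r(a_r^Tx)\big]:x\in C\Big\},\tag{2.2}$$

$$Q_r(\chi):=\int\big[q_r^+(z-\chi)_++q_r^-(\chi-z)_+\big]\,dF_r(z).$$

Here $q_r:=q_r^++q_r^-\ge0$, and the marginal distribution functions $F_r$ of $\mu$ have finite means. The dispatch model of [9] is the case $\tau=0$, with $a_r^Tx$ the total output in period $r$. Up to a constant, introducing $\tau_r$ amounts to replacing the recourse costs by $q_r^+-\tau_r$ and $q_r^-+\tau_r$.

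For the multistage model, let $\mathcal F_1\subset\dots\subset\mathcal F_T$ be countably generated $\sigma$–fields on a probability space, with $\mathcal F_1$ trivial. A *policy* consists of $\mathcal F_t$–measurable vectors $x_t\in[-\varrho,\varrho]^{m_t}$, where $m_t=0$ is allowed. With $x^t:=(x_1,\dots,x_t)$, the problem is to minimize

$$\mathrm E\sum_{t=1}^T\Big[c_t^Tx_t+\sum_{j=1}^{s_t}h_{tj}\big(a_{tj}^Tx^t-\xi_{tj}\big)\Big]\tag{2.3}$$

over all policies. The functions $h_{tj}:\mathbb R\to\mathbb R$ are convex and Lipschitz, the vectors $c_t$ and $a_{tj}$ are deterministic, and the process $\xi$ is adapted and integrable. Hard constraints are reduced to this form in Corollary 4.3.

## 3 Stability analysis for two stages

If $\mu$ and $\nu$ have boundedly many atoms, then $\varphi(\cdot,\mu)-\varphi(\cdot,\nu)$ belongs to a definable family. Its variation is then bounded by a multiple of its supremum, which is the desired estimate. However, the constant obtained in this way depends on the number of atoms, and general expectations are not definable. The following lemma reduces the problem to at most $m$ scenarios. It uses polarization, as in the theory of mixed volumes [19].

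Call $G:\mathbb R^m\to\mathbb R$ *regular* if it is strongly convex, has a Lipschitz gradient and is $C^2$ outside a closed null set. Let $X_G(c)$ be the minimizer of $G(x)+c^Tx$. For $u\in C^1(\mathbb R^m)$ and a cube $B$ put

$$\mathrm{Var}(u,G,B):=\int_B\|\nabla(u\circ X_G)(c)\|_1\,dc .$$

**Lemma 3.1**

Let $G$ be a convex combination of regular functions $G_1,\dots,G_n$ with $\|\nabla G_i(x)-\nabla G_j(x)\|_\infty\le\alpha$ for all $x,i,j$. Put $B^+:=B+[-\alpha,\alpha]^m$. Then

$$\mathrm{Var}(u,G,B)\le 6^{m-1}\max_{\bar G}\mathrm{Var}(u,\bar G,B^+),$$

where $\bar G$ runs through the arithmetic means of at most $m$ of the $G_i$, repetitions being allowed.

**Proof**

The map $-\nabla G$ is bi-Lipschitz with inverse $X_G$, and $DX_G=-(\nabla^2G)^{-1}\circ X_G$ almost everywhere. The substitution $c=-\nabla G(x)$ gives

$$\mathrm{Var}(u,G,B)=\int_{X_G(B)}\|\mathrm{adj}(\nabla^2G(x))\nabla u(x)\|_1\,dx,\tag{3.1}$$

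where adj denotes the adjugate matrix. The same formula holds for $\bar G$. Since $\|\nabla G-\nabla\bar G\|_\infty\le\alpha$, we have $X_G(B)\subset X_{\bar G}(B^+)$. For $m=1$ the adjugate equals 1, and the assertion follows.

Let $d:=m-1\ge1$. Draw indices $i_1,\dots,i_d$ independently according to the weights of the convex combination, and put $\bar G_k:=(G_{i_1}+\dots+G_{i_k})/k$. The adjugate is a homogeneous polynomial of degree $d$. Its symmetric multilinear form is

$$(H_1,\dots,H_d)\mapsto\frac1{d!}\sum_{S\subset\{1,\dots,d\}}(-1)^{d-|S|}\,\mathrm{adj}\Big(\sum_{l\in S}H_l\Big).$$

Inserting $H_l=\nabla^2G_{i_l}(x)$ and taking expectations, we obtain for almost every $x$

$$\mathrm{adj}(\nabla^2G(x))=\sum_{k=1}^d\frac{(-1)^{d-k}k^d}{k!\,(d-k)!}\,\mathrm E\,\mathrm{adj}(\nabla^2\bar G_k(x)).$$

The absolute values of the coefficients sum to at most $2^dd^d/d!\le6^d$. It remains to insert this identity into (3.1) and to enlarge the domain of integration to $X_{\bar G_k}(B^+)$. •

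**Theorem 3.2**

Assume (A1) and (A2). There is a constant $K$, depending only on $C$, $g$ and $f$, such that

$$\int_B\|x(c,\mu)-x(c,\nu)\|_1\,dc\le K\,(R+4L_0)^{m-1}\,d_f(\mu,\nu)$$

for all $\mu,\nu\in\mathcal M$ and every cube $B$ of edge length $R$, where $L_0:=\max\{L(\mu),L(\nu)\}$.

**Proof**

*Step 1: Regularization.* Extend $f(\cdot,\xi)$ to $\mathbb R^m$ by

$$f(x,\xi):=\min_{y\in C}\{f(y,\xi)+L(\xi)\|x-y\|_1\}.$$

The extension is convex and has Lipschitz constant $L(\xi)$. For $\lambda>0$ define the Moreau envelopes

$$f_\lambda(x,\xi):=\min_{y}\Big\{f(y,\xi)+\frac{|x-y|^2}{2\lambda}\Big\},\qquad g_\lambda(x):=\min_{y\in C}\Big\{g(y)+\frac\lambda2|y|^2+\frac{|x-y|^2}{2\lambda}\Big\}.$$

They are definable jointly in all arguments, including $\lambda$. We use the following standard properties [15]. Both envelopes are convex with Lipschitz gradients, $g_\lambda$ is strongly convex, and

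$$\|\nabla f_\lambda(x,\xi)\|_\infty\le L(\xi),\qquad \mathrm{dist}(x,C)\le\lambda|\nabla g_\lambda(x)|.\tag{3.2}$$

As $\lambda\to0$, $f_\lambda(\cdot,\xi)$ converges uniformly to $f(\cdot,\xi)$, and $g_\lambda$ epi-converges to $g$ extended by $+\infty$.

*Step 2: At most $m$ scenarios.* Consider all functions

$$\bar G=g_\lambda+\sum_{i=1}^m\alpha_if_\lambda(\cdot,\zeta_i),\qquad u=f_\lambda(\cdot,\xi')-f_\lambda(\cdot,\xi),$$

with $\lambda>0$, $\alpha_i\ge0$ and $\zeta_i,\xi,\xi'\in\Xi$. The restrictions of $u\circ X_{\bar G}$ to lines parallel to the axes form a definable family of Lipschitz functions of one variable. Hence their level sets have at most $N$ components, where $N$ depends only on $C,g,f$.

For each such function $h$, only countably many level sets contain an interval. All others have at most $N$ points. The formula $\int_I|h'|=\int\#(I\cap h^{-1}(y))\,dy$ therefore gives $\int_I|h'|\le2N\sup_I|h|$ on every interval $I$. By Fubini's theorem,

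$$\mathrm{Var}(u,\bar G,B')\le2mN(R')^{m-1}\sup_{X_{\bar G}(B')}|u|\tag{3.3}$$

for every cube $B'$ of edge length $R'$.

*Step 3: Finitely many scenarios.* Let $\mu=n^{-1}\sum_i\delta_{\xi_i}$ and $\nu=n^{-1}\sum_i\delta_{\xi_i'}$. For $\theta\in[0,1]$ put

$$\mu_\theta:=(1-\theta)\mu+\theta\nu,\quad G_\theta:=g_\lambda+\int f_\lambda(\cdot,\xi)\,\mu_\theta(d\xi),\quad u_i:=f_\lambda(\cdot,\xi_i')-f_\lambda(\cdot,\xi_i).$$

The map $\theta\mapsto X_{G_\theta}(c)$ is Lipschitz. For almost every $(\theta,c)$, the finitely many functions involved are $C^2$ near $X_{G_\theta}(c)$. At such points the implicit function theorem yields

$$\partial_\theta X_{G_\theta}=-(\nabla^2G_\theta)^{-1}\frac1n\sum_i\nabla u_i=\frac1n\sum_i\nabla_c(u_i\circ X_{G_\theta}).$$

Consequently,

$$\int_B\|X_{G_0}-X_{G_1}\|_1\,dc\le\frac1n\sum_i\int_0^1\mathrm{Var}(u_i,G_\theta,B)\,d\theta.\tag{3.4}$$

Let $\ell:=L(\mu_\theta)\le L_0$. Up to an additive constant, $G_\theta$ is the convex combination of the functions

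$$g_\lambda+\frac{\ell}{L(\xi)}f_\lambda(\cdot,\xi)\qquad(L(\xi)>0)$$

with weights $\mu_\theta(\{\xi\})L(\xi)/\ell$. If $\ell=0$, we use the single function $g_\lambda$. By (3.2), Lemma 3.1 applies with $\alpha=2L_0$, and its means $\bar G$ have the form treated in Step 2.

On $X_{\bar G}(B^+)$ the gradient of $g_\lambda$ is bounded independently of $\lambda$, $\theta$ and $\bar G$. By (3.2), this set lies within distance $O(\lambda)$ of $C$. Thus $|u_i|\le\rho(\xi_i,\xi_i')+o(1)$ on it, uniformly in $\theta$ and $\bar G$.

As $\lambda\to0$, the points $X_{G_0}(c)$ and $X_{G_1}(c)$ tend to $x(c,\mu)$ and $x(c,\nu)$ for almost every $c$. Now (3.3), (3.4) and Fatou's lemma give

$$\int_B\|x(c,\mu)-x(c,\nu)\|_1\,dc\le K(R+4L_0)^{m-1}\frac1n\sum_i\rho(\xi_i,\xi'_i)\tag{3.5}$$

with $K:=2mN6^{m-1}$.

*Step 4: General measures.* Draw independent pairs $(\xi_i,\xi_i')$ from a coupling $\pi$ of $\mu$ and $\nu$. Fix a realization for which the law of large numbers holds for $\rho$ and, in both components, for $L$ and for $f(x,\cdot)$ with $x$ in a countable dense subset of $C$. The empirical recourse functions are equi-Lipschitz, so they converge uniformly on $C$. Hence the solutions converge for almost every $c$. We pass to the limit in (3.5) by Fatou's lemma and take the infimum over $\pi$. •

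The next example shows that the integration is needed, even under the positivity condition of [9].

**Example 3.3**

Let $C=\Xi=[0,1]$, $g=0$ and $f(x,\xi)=|x-\xi|$. For $|c|<1$, the solution is the quantile of order $(1-c)/2$. Therefore

$$\int_{-1}^1|x(c,\mu)-x(c,\nu)|\,dc=2W_1(\mu,\nu)$$

by the classical formula of [22]. Theorem 3.2 may be read as a multivariate version of this identity.

Now let $\mu$ be uniform and fix any $c\in(-1,1)$. Move the mass within distance $\varepsilon$ of $x(c,\mu)$ to the point $x(c,\mu)+\varepsilon$. The solution changes by $\varepsilon$, while $W_1=2\varepsilon^2$. So a Lipschitz estimate valid for all $\nu$ fails at every such $c$. The unfavourable prices necessarily depend on the perturbation.

Assumption (A2) cannot be dropped, even for simple recourse and Dirac measures.

**Example 3.4**

Let $C=[-1,1]^2$, $x=(y,w)$, $f(x,\xi)=|w-\xi|$ and

$$g(y,w)=y^2+|w-b(y)|,\qquad b(y)=\beta\exp(-1/y^2)\sin(1/y),\quad b(0)=0.$$

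For small $\beta>0$ we have $|b''|\le2$, so $g$ is a maximum of two convex functions. Put $y_k:=1/(k\pi)$. For $\mu=\delta_0$, the point $(y_k,0)$ is the unique solution whenever $-c$ is interior to the parallelogram

$$(2y_k,0)+[-1,1]\,(-b'(y_k),1)+[-1,1]\,(0,1).$$

Its area is $4|b'(y_k)|>0$. For such $c$ and small $\varepsilon$, the solution for $\delta_\varepsilon$ is the nearby point with $b(y)=w=\varepsilon$. Thus $y$ moves by $\varepsilon/|b'(y_k)|+o(\varepsilon)$.

The parallelograms have disjoint interiors and lie in a cube $B=-B$. Each contributes at least 4 to

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1}\int_B\|x(c,\delta_0)-x(c,\delta_\varepsilon)\|_1\,dc .$$

This limit is therefore infinite, although $d_f(\delta_0,\delta_\varepsilon)=\varepsilon$.

Integer first-stage variables, such as unit commitment decisions, can be included by an isolation argument of the kind used in [1].

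**Corollary 3.5**

Let $C$ be a finite union of sets $C_i$, on each of which (A1) and (A2) hold, and let $L(\xi)$ be the largest of the corresponding Lipschitz constants. Suppose that for $i\ne j$ some coordinate takes different constant integer values on $C_i$ and $C_j$. Then for every cube $B$ and every $L_0$ there is a constant $K$ such that

$$\int_B\|x(c,\mu)-x(c,\nu)\|_1\,dc\le K\,d_f(\mu,\nu)$$

for all $\mu,\nu\in\mathcal M$ with $L(\mu),L(\nu)\le L_0$.

**Proof**

Let $d:=d_f(\mu,\nu)$, and let $\varphi_i(c)$ be the optimal value over $C_i$ for $\mu$. In one coordinate of $c$, the difference $\varphi_i-\varphi_j$ is affine with slope of modulus at least 1. Hence $\{c\in B:|\varphi_i(c)-\varphi_j(c)|\le2d\}$ has measure at most $4dR^{m-1}$. On these sets we bound the error by the diameter of $C$. Outside them the same piece is optimal for $\mu$ and $\nu$, and we apply Theorem 3.2 to each piece. •

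For simple recourse there is a direct argument with an explicit constant. In (2.2), let $C$ be a nonempty bounded polyhedron and let $g$ be a finite sum of real convex functions of linear forms. Every convex quadratic function is of this type.

Let $\mathcal A$ consist of these linear forms, the constraint normals of $C$ and the vectors $a_r$. Following [14], call $v\neq0$ *elementary* if it is orthogonal to $m-1$ linearly independent members of $\mathcal A$. Put

$$\kappa_r:=\max\big\{\|v\|_\infty/|a_r^Tv| : v\text{ elementary},\ a_r^Tv\ne0\big\},\qquad I_r:=\{a_r^Tx:x\in C\},$$

with $\kappa_r:=0$ if $a_r=0$. Let $\psi(\tau,\mu)$ be the solution set of (2.2), and let $d_H$ be the Hausdorff distance for $\|\cdot\|_\infty$.

**Theorem 3.6**

In this setting, let $\tau_1,\dots,\tau_s$ be independent with densities bounded by $\beta_1,\dots,\beta_s$. If $\mu$ and $\nu$ have finite means and marginal distribution functions $F_r$ and $\tilde F_r$, then

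$$\mathrm E\,d_H(\psi(\tau,\mu),\psi(\tau,\nu))\le\sum_{r=1}^s\beta_r\kappa_rq_r\int_{I_r}|F_r(t)-\tilde F_r(t)|\,dt .$$

**Proof**

By the triangle inequality we may assume that only the $r$-th marginal changes. Fix the prices other than $\tau_r$. Denote the two objectives by $\Phi$ and $\tilde\Phi$, including the indicator function of $C$.

Let $U(t)$ be the minimum over $\{x:a_r^Tx=t\}$ of all terms other than $\tau_ra_r^Tx+Q_r(a_r^Tx)$. This function is convex on $I_r$. For almost every $\tau_r$, the optimal $r$-th tenders $\chi(\tau_r)$ and $\tilde\chi(\tau_r)$ are unique. For almost every $(\tau_r,t)\in\mathbb R\times I_r$,

$$\chi(\tau_r)>t\iff\tau_r<-U'(t)+q_r^+-q_rF_r(t),$$

and likewise for $\tilde\chi$. Computing the area between the two graphs in both ways gives

$$\int_{\mathbb R}|\chi(\tau_r)-\tilde\chi(\tau_r)|\,d\tau_r=q_r\int_{I_r}|F_r-\tilde F_r|\,dt.\tag{3.6}$$

It remains to show that $d_H\le\kappa_r|\chi-\tilde\chi|$. We use the ripple argument of [8]. Let $x$ and $\tilde x$ minimize $\Phi$ and $\tilde\Phi$. Consider the vectors $v$ such that, for every $a\in\mathcal A$, the number $a^Tv$ is zero or has the sign of $a^T(\tilde x-x)$. They form a polyhedral cone. It is pointed because $\mathcal A$ spans $\mathbb R^m$, and its extreme rays are elementary.

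Write $\tilde x-x$ as a sum of elementary vectors of this cone. Let $v$ be the sum of those not orthogonal to $a_r$, and $w$ the sum of the others. Then $\|v\|_\infty\le\kappa_r|\chi-\tilde\chi|$. For every $a\in\mathcal A$ and every extended-valued convex $h$, the sign condition implies

$$h(a^T(x+v))+h(a^T(x+w))\le h(a^T\tilde x)+h(a^Tx).$$

Moreover, $a_r^T(x+v)=a_r^T\tilde x$ and $a_r^T(x+w)=a_r^Tx$. Summing over all terms gives

$$\tilde\Phi(x+v)+\Phi(x+w)\le\tilde\Phi(\tilde x)+\Phi(x).$$

Hence $x+v$ minimizes $\tilde\Phi$. Exchanging the two problems completes the proof. •

**Remark 3.7**

Equality holds in Example 3.3 with $\tau$ uniform on $[-1,1]$.

Consider the dispatch model of [9] with lossless pumping, constrained by bounds on outputs, pumping and reservoir levels. The forms in $\mathcal A$ are then the arc flows of a circulation, and elementary vectors correspond to cycles. Hence $\kappa_r=1$ for any number of plants and periods. With losses or further linear constraints the theorem still applies, but $\kappa_r$ may be larger.

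## 4 Stability analysis for several stages

The argument of Section 3 does not extend directly to (2.3). The cost-to-go functions need not be definable, and the same price $c_t$ acts at all nodes of stage $t$. We use instead the fact that all Hessians are built from finitely many directions.

For a finite set $\mathcal A\subset\mathbb R^n$, call $\sum_{a\in\mathcal A}\omega_aaa^T$ with $\omega_a\ge0$ an *$\mathcal A$–matrix*. Part (a) of the next lemma is the known boundedness of weighted least squares operators ([2], [21]), which goes back to Dikin.

**Lemma 4.1**

(a) For every $n\times k$ matrix $P$ there is a constant $\kappa=\kappa(\mathcal A,P)$ such that

$$|H_1P(P^THP)^{-1}|\le\kappa$$

whenever $H_1$ and $H-H_1$ are $\mathcal A$–matrices and $P^THP$ is invertible.

(b) For every splitting $\mathbb R^n=\mathbb R^{n'}\times\mathbb R^{n''}$ there is a finite set $\mathcal A'\subset\mathbb R^{n'}$ with the following property. If the second diagonal block of an $\mathcal A$–matrix is positive definite, then the Schur complement of this block is an $\mathcal A'$–matrix.

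**Proof**

(a) Represent $H_1$ and $H$ with weights $0\le\omega'_a\le\omega_a$. The vector $y_a:=\omega_a(P^THP)^{-1}P^Ta$ minimizes $\sum_{b\in\mathcal A}\omega_b(b^TPy-\delta_{ab})^2$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the solutions of the nonsingular $k\times k$ subsystems of $b^TPy=\delta_{ab}$, $b\in\mathcal A$ (see [2]). It is therefore bounded independently of the weights. The matrix in question equals $\sum_{\omega_a>0}(\omega_a'/\omega_a)\,ay_a^T$.

(b) It suffices to eliminate one variable. Writing $a=(a',a'')$, Lagrange's identity gives

$$\min_{y\in\mathbb R}\sum_a\omega_a(a'^Tx+a''y)^2=\frac{\sum_{a,b}\omega_a\omega_b\big((b''a'-a''b')^Tx\big)^2}{2\sum_a\omega_a(a'')^2}.$$

So the vectors $b''a'-a''b'$ form a suitable set $\mathcal A'$. •

**Theorem 4.2**

For every adapted integrable process $\xi$, problem (2.3) has a unique optimal policy $x(c,\xi)$ for almost every $c=(c_1,\dots,c_T)$. For every cube $B$ there is a constant $K$ such that

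$$\int_B\mathrm E\sum_{t=1}^T|x_t(c,\xi)-x_t(c,\xi')|\,dc\le K\,\mathrm E\sum_{t=1}^T\|\xi_t-\xi_t'\|_1\tag{4.1}$$

for all such $\xi,\xi'$. The constant depends only on $B$, the dimensions, the vectors $a_{tj}$ and the Lipschitz constants of the $h_{tj}$. In particular, it does not depend on the probability space or the filtration.

**Proof**

Throughout, $K$ denotes constants depending only on the quantities just listed.

*Step 1: Uniqueness.* Optimal policies exist by weak compactness in $L_2$. For each of them, $(\mathrm Ex_t)_t$ is a supergradient of the concave optimal value function. Hence, for almost every $c$, all optimal policies have the same mean.

Suppose that for such $c$ two optimal policies $x,x'$ first differ at stage $t$. We may assume that the event $\{x_{ti}>x'_{ti}\}\in\mathcal F_t$ has positive probability for some $i$. Exchanging $x$ and $x'$ on this event gives two policies whose costs sum to twice the optimum. Both are optimal, but their means differ from that of $x$. This is a contradiction.

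*Step 2: Reduction to smooth problems on trees.* Choose finite filtrations $(\mathcal F_t^k)_t$ increasing to $(\mathcal F_t)_t$, and replace $\xi_t$ by $\mathrm E[\xi_t|\mathcal F_t^k]$, and likewise $\xi'_t$. The objective is Lipschitz in $(x,\xi)$ for the $L_1$–norm. By martingale convergence, the optimal policies of the finite problems therefore form a minimizing sequence for (2.3). For almost every $c$ they converge weakly to its unique solution. By weak lower semicontinuity of the norm and Fatou's lemma, it suffices to prove (4.1) on a finite scenario tree.

Next replace the bounds on $x_t$ by penalties $K(|x_{ti}|-\varrho)_+$. For large $K$ and all $c\in B$, the objective is coercive and the solutions are unchanged, since truncation lowers the cost. We count the penalties among the $h_{tj}$.

Finally, mollify all $h_{tj}$, which preserves their Lipschitz bounds, and add $\varepsilon|x_t|^2/2$ at each stage. As $\varepsilon$ and the mollification parameter tend to zero, the solutions converge for almost every $c\in B$. It thus suffices to treat the smooth problem, with constants independent of both parameters.

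A node $w$ of stage $t$ has probability $p_w>0$, decision $x_w$ and cost

$$f_w(x^t):=\sum_jh_{tj}(a_{tj}^Tx^t-\xi_{wj})+\tfrac\varepsilon2|x_t|^2 .$$

The solution is a smooth function of $(c,\xi)$. We shall prove, for every $\xi$, every node $v$ and every $j$, that

$$\int_B\sum_wp_w\Big|\frac{\partial x_w}{\partial\xi_{vj}}\Big|\,dc\le Kp_v.\tag{4.2}$$

Integration along the segment from $\xi$ to $\xi'$ then gives (4.1).

*Step 3: Cost-to-go functions.* For a node $w$ of stage $t\ge2$ define

$$V_w(x^{t-1};c):=\min_{x_t}\Big\{c_t^Tx_t+f_w(x^t)+\sum_{w'\text{ child of }w}\frac{p_{w'}}{p_w}V_{w'}(x^t;c)\Big\}.$$

This function is smooth and depends only on the prices $c_t,\dots,c_T$. Below, $\nabla$ refers to the decision variables.

The Hessian of $V_w$ is a Schur complement of the Hessian of the minimand. By Lemma 4.1(b) and backward induction, both are $\mathcal A$–matrices, for finite sets $\mathcal A$ that depend on the stage but not on the tree or the node.

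Apply Lemma 4.1(a) to the Hessian of the minimand, with $H_1=H$ and $P$ the inclusion of the block $x_t$. It shows that the derivative of the minimizer with respect to $x^{t-1}$ is bounded by $K$. By iteration, all optimal decisions in the subtree of $w$ are $K$–Lipschitz functions of $x^{t-1}$. The derivative $\partial_cV_w$ consists of conditional means of these decisions. Also, $x^{t-1}$ enters the costs of the subtree only through the Lipschitz functions $h_{\sigma j}$. Therefore

$$|\nabla V_w|\le K,\qquad|\partial_c\nabla V_w|\le K.\tag{4.3}$$

*Step 4: Reduction to one path.* Fix $v$ and $j$. Let $v_1,\dots,v_t=v$ be the path from the root to $v$, with probabilities $p_1\ge\dots\ge p_t$ and decisions $X=(x_1,\dots,x_t)\in\mathbb R^n$. Write $h:=h_{tj}$ and $a:=a_{tj}$. We may assume $a\ne0$. For $\sigma\le t$ put

$$\Phi_\sigma(X;c):=f_{v_\sigma}(x^\sigma)+\sum_w\frac{p_w}{p_\sigma}V_w(x^\sigma;c),$$

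where $w$ runs through the children of $v_\sigma$ that are not on the path. The function $\Phi_\sigma$ depends only on $x_1,\dots,x_\sigma$ and $c_{\sigma+1},\dots,c_T$. The optimal path decisions minimize $\sum_\sigma p_\sigma(c_\sigma^Tx_\sigma+\Phi_\sigma)$, and so are characterized by

$$c_i=-\sum_{\sigma=i}^t\frac{p_\sigma}{p_i}\nabla_{x_i}\Phi_\sigma(X;c)\qquad(i=1,\dots,t).\tag{4.4}$$

The Hessians $H_\sigma:=\nabla^2\Phi_\sigma$ are $\mathcal A$–matrices for one fixed finite set $\mathcal A\subset\mathbb R^n$. Put

$$H:=\sum_\sigma p_\sigma H_\sigma,\qquad \Pi:=\mathrm{diag}(p_1I_{m_1},\dots,p_tI_{m_t}),\qquad J:=\Pi^{-1}H .$$

Then $H$ is positive definite, and

$$\partial X/\partial\xi_{vj}=p_v\,h''(a^TX-\xi_{vj})\,H^{-1}a .$$

The nodes branching off at $v_\sigma$ have total probability at most $p_\sigma$ in each stage. Their decisions depend on $\xi_{vj}$ only through $x^\sigma$, and they are $K$–Lipschitz in $x^\sigma$. Since $p_\sigma\le p_i$ for $i\le\sigma$, we get

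$$\sum_wp_w\Big|\frac{\partial x_w}{\partial\xi_{vj}}\Big|\le K\Big|\Pi\frac{\partial X}{\partial\xi_{vj}}\Big|=Kp_v\,h''(a^TX-\xi_{vj})\,|J^{-T}a|.\tag{4.5}$$

Fix $c_{t+1},\dots,c_T$, and let $B'$ be the projection of $B$ onto the remaining prices. The right-hand side of (4.4) involves only prices of stages later than $i$. Solving for $c_t,c_{t-1},\dots,c_1$ in turn gives a smooth map $(c_1,\dots,c_t)=\Gamma(X)$, which is the inverse of the solution map. Differentiation of (4.4) yields

$$(I+S)\,D\Gamma=-J,\tag{4.6}$$

where $S$ is strictly block upper triangular and, by (4.3), $|S|\le K$. In particular, $|\det D\Gamma|=\det J$.

Let the columns of $P$ be an orthonormal basis of $a^\perp$, and write $X=\zeta a/|a|^2+Py$. We have the identity

$$|J^{-T}a|\det J=|a|\,\mathrm{vol}(JP),\qquad\mathrm{vol}(Z):=\sqrt{\det Z^TZ}.$$

After the substitution $(c_1,\dots,c_t)=\Gamma(X)$, the integral of (4.5) over $B'$ is therefore at most

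$$Kp_v\int_{\mathbb R}h''(\zeta-\xi_{vj})\int_{Y_\zeta}\mathrm{vol}(JP)\,dy\,d\zeta,\qquad Y_\zeta:=\{y:\Gamma(X)\in B'\}.$$

Since $\int h''\le K$, inequality (4.2) will follow from

$$\int_{Y_\zeta}\mathrm{vol}(JP)\,dy\le K\qquad\text{for every }\zeta.\tag{4.7}$$

For $n=1$ the left-hand side is to be read as 0 or 1. Let $n\ge2$.

*Step 5: Proof of (4.7).* We compare the integrand with the Jacobian of an injective map that is bounded on $Y_\zeta$. To construct this map, we replace the decreasing weights $p_\sigma$ by increasing weights $\Lambda^\sigma$, where $\Lambda\ge1$ is chosen below. Put

$$M:=P^T\Big(\sum_\sigma\Lambda^\sigma H_\sigma\Big)P,\qquad\Psi(y):=P^T\sum_\sigma\Lambda^\sigma(\nabla\Phi_\sigma)(X;\Gamma(X)).$$

The matrix $M$ is positive definite. Lemma 4.1(a) gives $|H_\sigma PM^{-1}|\le K\Lambda^{-\sigma}$, with $K$ independent of $\Lambda$.

Denote block rows by a subscript $i$. Then $J_i=\sum_{\sigma\ge i}(p_\sigma/p_i)(H_\sigma)_i$. The matrix $(I+S)^{-1}$ is bounded and block upper triangular. With (4.6) we conclude that

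$$|J_iPM^{-1}|\le K\Lambda^{-i},\qquad|(D\Gamma)_iPM^{-1}|\le K\Lambda^{-i}.\tag{4.8}$$

The first inequality implies $\mathrm{vol}(JP)\le K\det M$. By the chain rule,

$$D\Psi=M+P^T\sum_{\sigma<i\le t}\Lambda^\sigma\,(\partial_{c_i}\nabla\Phi_\sigma)\,(D\Gamma)_iP .$$

Only indices $i>\sigma$ occur here. Hence (4.3) and the second inequality in (4.8) give $|D\Psi\,M^{-1}-I|\le K/\Lambda$. Fix $\Lambda$ so that this is at most $1/2$. Then

$$|\det D\Psi|\ge2^{1-n}\det M>0 .$$

By (4.3) and the form of $f_w$,

$$|\Psi(y)-\varepsilon P^T\Delta X|\le K,\qquad\Delta:=\mathrm{diag}(\Lambda I_{m_1},\dots,\Lambda^tI_{m_t}).$$

As $P^T\Delta P$ is positive definite, $\Psi$ is a proper local diffeomorphism of $\mathbb R^{n-1}$. By Hadamard's global inverse function theorem it is injective. For $y\in Y_\zeta$, equations (4.3) and (4.4) show that $|\varepsilon X|\le K$, and hence $|\Psi(y)|\le K$. We obtain

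$$\int_{Y_\zeta}\mathrm{vol}(JP)\,dy\le K\int_{Y_\zeta}|\det D\Psi|\,dy=K\int_{\Psi(Y_\zeta)}dz\le K .$$

This proves (4.7) and the theorem. •

We now pass to hard constraints and to different information structures. Consider

$$\min\Big\{\mathrm E\sum_{t=1}^T\big[c_t^Tx_t+g_t(x^t)\big]: x\text{ a policy},\ A_tx^t\le\xi_t\text{ a.s. for all }t\Big\},\tag{4.9}$$

with fixed matrices $A_t$ and convex quadratic (possibly zero) functions $g_t$. The process $\xi$ has *relatively complete recourse* if, almost surely and for every $t$, each $x^{t-1}$ satisfying the bounds and constraints of the earlier stages can be extended feasibly to stage $t$.

A coupling $\pi$ of the laws $\mu,\nu$ of two processes $\xi,\xi'$ is *bicausal* if, for every $t$, the history $\xi'^{\,t}$ is conditionally independent of $\xi$ given $\xi^t$, and vice versa. The *nested distance* $d_{\rm nd}(\mu,\nu)$ of [12] is the infimum of $\mathrm E_\pi\sum_t\|\xi_t-\xi'_t\|_1$ over these couplings.

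**Corollary 4.3**

Let $\mu,\nu$ be laws of integrable processes with deterministic first components and relatively complete recourse. For almost every $c$, problem (4.9) has unique optimal policies $x(c,\mu)$ and $x(c,\nu)$ for the respective natural filtrations. For every cube $B$ there is a constant $K$, independent of $\mu$ and $\nu$, such that every bicausal coupling $\pi$ satisfies

$$\int_B\mathrm E_\pi\sum_t\big|x_t(c,\mu)(\xi^t)-x_t(c,\nu)(\xi'^{\,t})\big|\,dc\le K\,\mathrm E_\pi\sum_t\|\xi_t-\xi_t'\|_1 .$$

In particular,

$$\int_B|x_1(c,\mu)-x_1(c,\nu)|\,dc\le K\,d_{\rm nd}(\mu,\nu).$$

**Proof**

Write $g_t$ as a sum of convex functions of linear forms. Continue these functions affinely outside the bounded range that policies can reach.

Given any policy $x$, define $\tilde x_t$ successively as the projection of $x_t$ onto the feasible set of stage $t$ determined by $\tilde x^{t-1}$. This gives a feasible policy. By Hoffman's error bound [11], whose constant depends only on the matrix,

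$$|\tilde x_t-x_t|\le K\big(\|(A_tx^t-\xi_t)_+\|_1+|\tilde x^{t-1}-x^{t-1}|\big).$$

So, for $c\in B$, the cost of $\tilde x$ exceeds that of $x$ by at most a fixed multiple of $\mathrm E\sum_t\|(A_tx^t-\xi_t)_+\|_1$. Using a larger multiple as a penalty turns (4.9) into a problem (2.3) with the same solutions. The penalty does not depend on the law.

Equip the coupled processes with their joint filtration. If $x$ is a policy for this filtration, then $\mathrm E[x_t|\xi]=\mathrm E[x_t|\xi^t]$ defines a policy for the filtration of $\xi$. By Jensen's inequality, its cost in (2.3) is no larger. Thus $x(c,\mu)$ remains optimal for the joint filtration, and so does $x(c,\nu)$. Theorem 4.2 now applies. •

Varying only the first-stage prices is not sufficient, even for the first-stage solution.

**Example 4.4**

Choose $x$ in stage 1 at price $c$, then $y$ in stage 2 at the fixed price 0. In stage 3, independent variables $z_1,z_2,z_3$ are revealed, and the cost is

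$$|y-z_1|+|w-z_2|+|y-w-z_3|,\qquad w:=x-y .$$

Let $z_1$ be uniform on $\{1,3,\dots,2k-1\}$. Let $z_2$ have mass $1/k$ at $2,4,\dots,2k-2$ and mass $1/(2k)$ at $0$ and $2k$. Let $z_3=\mp1$ with probabilities $\frac12\pm p$, where $p=0$ under $\mu$ and $p=1/(8k)$ under $\nu$.

The first expected cost has slope $2i/k-1$ on $(2i-1,2i+1)$. The second has slope $(2i+1)/k-1$ on $(2i,2i+2)$. The third is at least $1+2p(y-w)$, with equality for $|y-w|\le1$. Adding $2p$ to the first slopes and $-2p$ to the second preserves their interlacing.

Hence, as $x$ runs through $[1,4k-1]$, the optimal pair $(y,w)$ follows the same staircase in $\{|y-w|\le1\}$ under both measures. The slopes of the two cost-to-go functions lie in $(-1,1)$ and differ by $1/(4k)$ almost everywhere on this interval. As in (3.6),

$$\int_{-1}^1|x(c,\mu)-x(c,\nu)|\,dc\ge\frac{4k-2}{4k}\ge\frac12 .$$

Now divide all lengths by $k$ and take $\varrho=4$. The integral is at least $1/(2k)$, whereas $d_{\rm nd}(\mu,\nu)=1/(4k^2)$. No exponent above 1/2 is possible.

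## 5 Smooth distribution estimates and asymptotic analysis

We return to the estimates used in [9]. Let $z^1,\dots,z^n$ be independent observations from $\mu$, whose components may be dependent. Let $k$ be a probability density with distribution function $\mathcal K$ and $k_1:=\int|t|k(t)\,dt<\infty$. For $b_n>0$, let $\hat\mu_n$ have the marginal distribution functions

$$\hat F_{r}(t):=\frac1n\sum_{i=1}^n\mathcal K\big((t-z_r^i)/b_n\big).$$

**Proposition 5.1**

Under the assumptions of Theorem 3.6, with $\tau$ independent of the sample,

$$\mathrm E\,d_H(\psi(\tau,\mu),\psi(\tau,\hat\mu_n))\le\sum_{r=1}^s\beta_r\kappa_rq_r\Big(\frac{|I_r|}{2\sqrt n}+k_1b_n\Big),$$

where $|I_r|$ is the length of $I_r$.

**Proof**

The value $\hat F_r(t)$ is a mean of $n$ independent variables in $[0,1]$. Hence $\mathrm E|\hat F_r(t)-\mathrm E\hat F_r(t)|\le1/(2\sqrt n)$. Moreover, $\mathrm E\hat F_r$ is the distribution function of $z_r+b_nY$, where $Y$ is independent of $z_r$ and has density $k$. Its $L_1$–distance from $F_r$ is at most $k_1b_n$. Now apply Theorem 3.6. •

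**Remark 5.2**

For $b_n=O(n^{-1/2})$ the mean error is $O(n^{-1/2})$, uniformly over all demand distributions with finite mean. At fixed prices and under a positivity condition on the densities, [9] states the rate $n^{-1/4}$, and the Lipschitz estimates of [17] and [20] later gave errors of order $n^{-1/2}$. Proposition 5.1 replaces the condition on the unknown distribution by a randomization of the recourse costs, which the modeller controls.

**Remark 5.3**

The estimates apply to any approximation scheme. Assume (A1) and (A2). Let $\mu,\mu_n\in\mathcal M$ with $\sup_nL(\mu_n)<\infty$, and let $\alpha_n>0$ satisfy $\sum_nd_f(\mu,\mu_n)/\alpha_n<\infty$. Theorem 3.2 and monotone convergence show that

$$\|x(c,\mu_n)-x(c,\mu)\|_1=o(\alpha_n)\qquad\text{for almost every }c .$$

By Corollary 4.3, the same holds for first-stage solutions of (4.9) with $d_{\rm nd}$ in place of $d_f$, provided all laws satisfy its assumptions. Thus, for the models considered here, the transport distances minimized in scenario reduction and scenario tree construction bound the price-averaged error of the decisions linearly, as they bound the error of the optimal values.
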